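# Beyond the Train–Test Split: Error Certificates for Arbitrary Learners under Bounded Squared and Log Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy is lost when the same $t$ examples must both train a hypothesis and certify an upper bound on its error. If the learning curve falls by at most $s\ge 1/t$ per example, a train–test split loses order $s^{1/3}$. We show that for bounded squared loss and bounded log loss the cost can be reduced to $\tilde O(s^{1/2})$, for any learning algorithm and with no stability or complexity assumption. The method averages $O(\log t)$ hypotheses trained on nested prefixes of the sample. The distances between these hypotheses add variance to the error estimate, but they lower the error of the average by enough to compensate. The certificate is valid for every distribution, and with no condition on the learning curve its cost averages $\tilde O(t^{-1/2})$ over each dyadic range of sample sizes. At polynomially small failure probability, we prove that the exponent $1/2$ is optimal for squared loss and that $1/3$ is optimal for classification. Knowledge of the input distribution does not remove this difference: at $s=1/t$, classification can still cost $\Omega(t^{-2/5})$.

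**Keywords:** error estimation, hold-out testing, model combination, unlabeled examples

## 1. Introduction

In supervised learning, a sample of $t$ labeled examples usually has two jobs. It must produce a hypothesis, and it must provide evidence that the hypothesis is accurate. These jobs compete. Examples reserved for testing do not improve the hypothesis, while examples used for training may give a misleading picture of its error.

Existing methods handle this conflict in three ways.

*Hold-out testing* reserves $m$ examples and applies to any learner. If each withheld example costs $s$ in accuracy, the resulting bound exceeds the error of the fully trained hypothesis by about $sm+m^{-1/2}$. This is of order $s^{1/3}$ at the best $m$. Progressive validation improves the constant (Blum, Kalai, & Langford, 1999).

*Cross-validation* uses every example in both roles, and can attain precision $t^{-1/2}$ when the learner is stable (Bousquet & Elisseeff, 2002; Bayle et al., 2020). Stability is an assumption, however, and in general it cannot be verified by running the learner on limited data (Kim & Barber, 2023).

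*Complexity bounds* need no test set, but they require the learner's output to be simple in some specified sense.

Schuurmans and Southey (2002) proposed another source of evidence: the *distances* between the hypotheses that a learner produces. They used these distances to detect and adjust unreliable error estimates. They left open how such distances are best used, whether the approach extends to model combination, and how to cope with its weak performance in classification.

This paper takes up these questions for the problem of certifying error. Call the expected gap between a valid error bound and the error of the fully trained learner the *price* of the bound. Our main result is that, for bounded squared and log loss, a suitable form of model combination reduces the price from $s^{1/3}$ to $s^{1/2}$, up to logarithms. The learner is an arbitrary black box, and the procedure does not need to know $s$. The bound applies to an average of the learner's hypotheses, and we show that some such modification is necessary.

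*Table 1.* Worst-case price for learning curves of slope at most $s$, ignoring logarithmic factors. Here $s$ lies between $1/t$ and a small constant, and the failure probability is a sufficiently small fixed inverse power of $t$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Squared loss | $s^{1/2}$ | $s^{1/2}$ |
| Classification | $s^{1/3}$ (hold-out) | $s^{1/3}$ |
| Squared loss, input distribution known, $s=1/t$ | $t^{-1/2}$ | $t^{-1/2}$ |
| Classification, input distribution known, $s=1/t$ | $t^{-1/3}$ (hold-out) | $t^{-2/5}$ |

Section 2 formulates the problem. Section 3 develops the procedures and their guarantees. Section 4 proves the matching lower bounds, and Section 5 shows that unlabeled data cannot make classification as cheap as regression.

## 2. Metric structure of error certification

Let $z_i=\langle x_i,y_i\rangle$, $i=1,\dots,t$, be independent draws from $\mathrm P_{XY}$. The loss $err(\hat y,y)$ takes values in $[0,1]$, and the true error of a hypothesis is $R(h)=\mathrm E\,err(h(x),y)$.

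A *learner* is any measurable, possibly randomized, map from finite sequences of examples to hypotheses. Its *learning curve* $\bar R(n)$, $n\ge0$, is the expected true error of its output on $n$ examples. We say that the curve has *slope at most $s$ at $t$* if

$$\bar R(t-m)\le \bar R(t)+sm\qquad\text{for all }0\le m\le t. \tag{1}$$

This condition concerns only expected errors. The hypotheses themselves may change completely when one example is added.

A *$\delta$-certifier* is any randomized procedure that maps the sample to a hypothesis $\hat h$ and a number $U\in[0,1]$ such that

$$\mathrm P\big(R(\hat h)>U\big)\le\delta\qquad\text{for every }\mathrm P_{XY}.$$

Its *price* relative to a learner is $\mathrm E\,U-\bar R(t)$. For example, holding out $m$ examples and applying Hoeffding's inequality has price

$$\bar R(t-m)-\bar R(t)+\sqrt{\ln(1/\delta)/(2m)} \tag{2}$$

before truncation at 1. Under (1) with $s\ge1/t$, the best $m$ gives price $O((s\ln(1/\delta))^{1/3})$.

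For squared loss with labels and predictions in $[0,1]$, the natural metric on hypotheses is $d(f,g)=(\int(f-g)^2\,d\mathrm P_X)^{1/2}$. It has two effects. First, the difference between the losses of $f$ and $g$ has second moment at most $4d(f,g)^2$, so nearby hypotheses are easy to compare. Second, by the ambiguity decomposition of Krogh and Vedelsby (1995),

$$R\big((1-\gamma)f+\gamma g\big)=(1-\gamma)R(f)+\gamma R(g)-\gamma(1-\gamma)\,d(f,g)^2, \tag{3}$$

so distant hypotheses are profitable to average.

We need only the relation between these two effects. Say that a loss on a convex set of predictions is *$\kappa$-curved*, with $\kappa\ge1$, if for all predictions $a,b$ with midpoint $c$, and all $y$,

$$\big(err(c,y)-err(a,y)\big)^2\le\kappa\left(\frac{err(a,y)+err(b,y)}2-err(c,y)\right). \tag{4}$$

Squared loss on $[0,1]$ is 4-curved, since the bracket on the right equals $(c-a)^2$.

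For conditional density estimation, suppose all predicted probabilities are at least $e^{-H}$, and divide the log loss by $H$. Put $v=|\ln(b_y/a_y)|\le H$. The left side of (4) is at most $v^2/H^2$. The bracket equals $H^{-1}\ln\cosh(v/2)$, which is at least $v^2/(H(8+4v))$ because $\tanh q\ge q/(1+q)$ for $q\ge0$. Thus this loss is $(4+8/H)$-curved.

Misclassification loss has no such property. Mixing two classifiers at random gives exactly the mean of their errors.

## 3. Model combination

Throughout this section, let

$$L=\lfloor\log_2t\rfloor,\qquad m_j=2^{L-j}\quad(0\le j\le L),$$

and let $h_j$ be the learner's output on the first $t-m_j$ examples. Later hypotheses have more training data and fewer examples left for testing. Note that $m_0>t/2$.

### 3.1. Strategy 1: Telescoped error estimates

The first idea is to test an early hypothesis on many examples, and to use the smaller test sets only to measure subsequent *changes* in error.

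Let $p_0,\dots,p_J$, with $J\le L$, be any hypotheses such that $p_j$ is determined by the first $t-m_j$ examples and by random seeds independent of the sample. Define

$$D_0(z)=err(p_0(x),y),\qquad D_j(z)=err(p_j(x),y)-err(p_{j-1}(x),y).$$

We estimate the mean of $D_j$ on the last $m_j$ examples and add the results. Collecting the terms that involve example $i$ gives

$$g_i=\sum_{j\le J:\ i>t-m_j}\frac{D_j}{m_j},\qquad \hat R_J=\sum_{i=1}^t g_i(z_i).$$

Write $\|\cdot\|$ for the norm in $L^2(\mathrm P_{XY})$, and put

$$\hat V_J=\sum_i g_i(z_i)^2,\qquad V_J=\sum_i\|g_i\|^2 .$$

Both $\hat R_J$ and $\hat V_J$ can be computed from the sample.

**Proposition 1.** *For any loss in $[0,1]$,*

$$V_J\le12\sum_{j=0}^J\frac{\|D_j\|^2}{m_j}. \tag{5}$$

*Moreover, fix $0<\lambda\le m_J/4$ and $u>0$. Each of (6) and (7) fails with probability at most $2e^{-u}$, and (8) fails with probability at most $e^{-u}$:*

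$$|\hat R_J-R(p_J)|\le\lambda\hat V_J+u/\lambda, \tag{6}$$

$$|\hat R_J-R(p_J)|\le\lambda V_J+u/\lambda, \tag{7}$$

$$\hat R_J+\lambda\hat V_J\le R(p_J)+3\lambda V_J+u/\lambda. \tag{8}$$

**Proof:** The indices that contribute to a nonzero $g_i$ form a set $\{0,\dots,k\}$, and at most $m_k$ values of $i$ have a given $k$. Hence

$$V_J\le\sum_{k=0}^J\Big(\sum_{j\le k}2^{-(k-j)/2}\frac{\|D_j\|}{\sqrt{m_j}}\Big)^2 .$$

Young's convolution inequality now gives (5), since $(1-2^{-1/2})^{-2}<12$.

Next, $g_i$ is determined by $z_1,\dots,z_{i-1}$ and the seeds. Let $\mathrm E_i$ denote expectation conditional on these. Each $D_j$ appears in exactly $m_j$ of the $g_i$, so $\sum_i\mathrm E_i\,g_i(z_i)=R(p_J)$. Also $|g_i|\le2/m_J$, so $v_i=\pm\lambda g_i(z_i)$ satisfies $|v_i|\le1/2$.

For $|v|\le1/2$ we have

$$e^{v+av^2}\le1+v+bv^2\qquad\text{for }(a,b)=(-1,0),\ (0,1),\ (1,3).$$

The first two cases are standard. The third follows from $e^q\le1+q+\frac34q^2$ for $q\le1$, applied with $q=v+v^2$. In each case,

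$$\mathrm E_i\exp\big(v_i-\mathrm E_iv_i+av_i^2-b\,\mathrm E_iv_i^2\big)\le1 .$$

For either fixed choice of sign, the product of these exponentials therefore has expectation at most 1. Markov's inequality gives (6), (7) and (8), respectively. □

For squared loss, $\|D_j\|\le 2d(p_j,p_{j-1})$ when $j\ge1$. If the learner's own hypotheses happen to satisfy $d(h_j,h_{j-1})^2=O(m_j/t)$, we can take $p_j=h_j$ and $m_J\approx\sqrt t$ to obtain precision $\tilde O(t^{-1/2})$. An arbitrary learner need not behave this way. If its successive hypotheses are a constant distance apart, Proposition 1 does no better than a test set of size $m_J$.

### 3.2. Strategy 2: Geometric averaging

The second idea is to move only halfway toward each new hypothesis. A large move still adds variance, but by (3) it also lowers the true error.

> **Procedure AVG**
>
> - Given $K$ learners, a $\kappa$-curved loss, and $\delta\le1/2$, put $u=\ln(2K(L+1)/\delta)$.
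> - For each learner, train $h_0,\dots,h_L$. Set $p_0=h_0$ and $p_j=(p_{j-1}+h_j)/2$.
> - For each learner and each $J\le L$, put $\lambda_J=m_J/(36\kappa)$ and compute
> $$W_J=\lambda_J\hat V_J+u/\lambda_J,\qquad U_J=\hat R_J+W_J.$$
> - Over all learners and all $J$, return the $p_J$ with the smallest $U_J$. Report this value, clipped to $[0,1]$, as $U$.

The procedure runs each learner $L+1$ times and uses no unlabeled data. Its hypotheses are

$$p_J=\sum_{j=0}^Jw_{Jj}h_j,\qquad w_{J0}=2^{-J},\quad w_{Jj}=2^{j-1-J}\ \ (j\ge1).$$

Thus the hypotheses that omit $m,2m,4m,\dots$ examples receive weights $\frac12,\frac14,\frac18,\dots$, where $m=m_J$.

The following is our main result. It assumes nothing about the learners or the distribution.

**Proposition 2.** *Let the loss be $\kappa$-curved with values in $[0,1]$.*

(i) *With probability at least $1-\delta$, $|R(p_J)-\hat R_J|\le W_J$ for all learners and all $J$. In particular, AVG is a $\delta$-certifier.*

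(ii) *With probability at least $1-\delta$, for all learners and all $J$,*

$$U\le\sum_{j=0}^Jw_{Jj}R(h_j)+\frac{2m_J}t+\frac{72\kappa u}{m_J}. \tag{9}$$

(iii) *For every learner and every $J$,*

$$\mathrm E\,U\le\sum_{j=0}^Jw_{Jj}\bar R(t-m_j)+\frac{2m_J}t+\frac{72\kappa u}{m_J}. \tag{10}$$

**Proof:** Part (i) follows from (6) and a union bound.

For the other parts, fix a learner and $J$. The error saved by the $j$th averaging step is

$$a_j=\tfrac12R(p_{j-1})+\tfrac12R(h_j)-R(p_j).$$

Unrolling this recursion gives

$$R(p_J)=\sum_{j=0}^Jw_{Jj}R(h_j)-\sum_{j=1}^J2^{j-J}a_j. \tag{11}$$

By (4), $\|D_j\|^2\le\kappa a_j$ for $j\ge1$. Also $\|D_0\|\le1$ and $m_J/m_j=2^{j-J}$. Therefore (5) gives

$$3\lambda_JV_J\le\frac1\kappa\sum_{j=0}^J2^{j-J}\|D_j\|^2\le2^{-J}+\sum_{j=1}^J2^{j-J}a_j. \tag{12}$$

When we add (11) and (12), the terms $a_j$ cancel. Since $2^{-J}=m_J/m_0\le2m_J/t$, every sample satisfies

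$$R(p_J)+3\lambda_JV_J\le\sum_jw_{Jj}R(h_j)+\frac{2m_J}t .$$

Now let $\zeta$ be the positive part of $\lambda_J(\hat R_J+\lambda_J\hat V_J-R(p_J)-3\lambda_JV_J)$. Then

$$U\le\max(U_J,0)\le\sum_jw_{Jj}R(h_j)+\frac{2m_J}t+\frac{u+\zeta}{\lambda_J}.$$

By (8), $\mathrm P(\zeta>q)\le e^{-q}$ for all $q>0$. A union bound with $q=u$ proves (ii). Since $\mathrm E\zeta\le1\le u$, taking expectations proves (iii). □

The essential difference between (10) and (2) is that $m^{-1/2}$ has become $m^{-1}$. In exchange, the number of withheld examples is spread over several scales. Its mean under the weights is only

$$\sum_jw_{Jj}m_j=m_J(1+J/2). \tag{13}$$

**Corollary 1.** *In the setting of Proposition 2, let $\bar R$ be the learning curve of any one of the $K$ learners.*

(i) *If $\bar R$ has slope at most $s$ at $t$, where $s\ge1/t$, then*

$$\mathrm E\,U-\bar R(t)\le18\sqrt{\kappa us(L+6)}.$$

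(ii) *Let $T=2^L$, and let $U^{(t)}$ be the bound reported on $t$ examples. With no condition on $\bar R$,*

$$\frac1T\sum_{t=T}^{2T-1}\Big(\mathrm E\,U^{(t)}-\bar R(t)\Big)\le18\sqrt{\frac{\kappa u(L+6)}T}.$$

**Proof:** For (i), equations (1), (10) and (13) bound the price by

$$\frac{sm(L+6)}2+\frac{72\kappa u}m \tag{14}$$

for every power of two $m\in[1,t]$. Put $m^*=12\sqrt{\kappa u/(s(L+6))}$. If $1\le m^*\le t$, choosing $m\in(m^*/2,m^*]$ proves the claim. Otherwise the claimed bound exceeds 1 and holds trivially.

For (ii), all $t\in[T,2T)$ use the same $u$, the same $m_j$ and the same weights. Since $0\le\bar R\le1$, telescoping gives

$$\sum_{t=T}^{2T-1}\big(\bar R(t-m_j)-\bar R(t)\big)\le m_j .$$

Averaging (10) therefore yields (14) with $s=1/T$, and we choose $m$ as before. □

Since $K$ enters only through $u$, the same sample can be used to train polynomially many learners, select among them, and certify the result, at an additional logarithmic factor.

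### 3.3. Example: Power-law learning curves

Suppose $\bar R(n)=R_\infty+c(n+1)^{-\beta}$ with $c>0$ and $0<\beta<1/2$, and fix $\delta$, $\kappa$ and $K$. Minimizing (2) shows that the best train–test split has price of order $t^{-(1+\beta)/3}$.

For AVG, each $j\ge1$ has $m_j\le t/2$, so $\bar R(t-m_j)-\bar R(t)=O(m_jt^{-1-\beta})$. The term $j=0$ has weight at most $2m_J/t$. By (10) and (13), the price is $O(m_J/t+u/m_J)$, which is $O(\sqrt{\ln\ln t/t})$ at the best $J$. Apart from the iterated logarithm, this is the rate obtained by training on all $t$ examples and then receiving $t$ additional test examples.

### 3.4. Prescribed precision from unlabeled data

The interval in Proposition 2(i) may be wide, although its upper end is controlled. If a point estimate of guaranteed precision is wanted, we can use the metric to limit each move directly.

Consider squared loss on $[0,1]$, and assume that $d$ is known exactly, as it would be with unlimited unlabeled data. Fix $s\ge1/t$ and $J\le L$.

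> **Procedure STEP**
>
> - Set $p_0=h_0$.
> - For $j=1,\dots,J$, put $r_j=\sqrt{sm_j}$. If $d(p_{j-1},h_j)\le2r_j$, set $p_j=h_j$. Otherwise obtain $p_j$ by moving a distance $r_j$ from $p_{j-1}$ toward $h_j$.
> - Return $p_J$ and $\hat R_J$.

**Proposition 3.** *For squared loss on $[0,1]$ with $d$ known, and for every learner and distribution, with probability at least $1-\delta$,*

$$|\hat R_J-R(p_J)|\le48sm_J(L+1)+\frac{4\ln(2/\delta)}{m_J}.$$

*Moreover, on every sample,*

$$R(p_J)\le\max_{j\le J}\big(R(h_j)-sm_j\big)+sm_J .$$

**Proof:** Each move has length at most $2r_j$, so $\|D_j\|^2\le16sm_j$ for $j\ge1$. Since $1/m_0\le2s$, (5) gives $V_J\le192s(L+1)$. The first claim is (7) with $\lambda=m_J/4$.

Let $\Phi$ be the maximum in the second claim. We show by induction that $R(p_j)\le\Phi+sm_j$. This is immediate when $p_j=h_j$. Otherwise, apply (3) with $\gamma=r_j/d(p_{j-1},h_j)<1/2$ to obtain

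$$R(p_j)\le\max\big(R(p_{j-1}),R(h_j)\big)-r_j^2\le\Phi+sm_{j-1}-sm_j=\Phi+sm_j.\qquad\square$$

With $m_J\approx s^{-1/2}$, the estimate has precision $\tilde O(\sqrt s)$ for every learner. The hypothesis loses only $O(\sqrt s)$ whenever the learner's *realized* errors satisfy (1), which is a stronger requirement than the one in Corollary 1.

## 4. Lower bounds

We now show that the square root in Corollary 1 cannot be improved, and that the corollary fails for classification. The certifier may know the learner, use unlimited computation, and return any hypothesis.

We take $\delta$ polynomially small, because a certifier can otherwise lower its expected bound by reporting $U=0$ with probability $\delta$. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

We use the Berry–Esseen theorem in the following form. Suppose a sum of independent variables, each bounded in absolute value by $b$, has standard deviation $\sigma$. Then its distribution function is uniformly within $Cb/\sigma$ of the normal one with the same mean and variance.

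The construction has many weakly relevant features hidden among far more irrelevant ones. Shortly before the sample ends, a learner begins to guess relevant features correctly with constant probability. The sample still cannot convincingly exclude the possibility that no feature is relevant.

**Proposition 4.** *Let $t\ge C$, $1/t\le s\le c$ and $\delta\le t^{-3}$. For each of the two losses below, there are a finite domain with binary labels and a learner with the following property. For every $\delta$-certifier there is a distribution on which the learning curve is nonincreasing, falls by at most $s$ per example at every sample size, and satisfies*

$$\mathrm E\,U-\bar R(t)\ge\begin{cases}c\,s^{1/2}&\text{for squared loss},\\ c\,s^{1/3}&\text{for misclassification loss}.\end{cases}$$

**Proof:** Represent labels by $y=\pm1$, so that squared loss becomes $(\hat y-y)^2/4$ with $\hat y\in[-1,1]$. For squared loss put $\alpha=s^{1/4}$, $G=\alpha^2$ and $R_0=1/4$. For classification put $\alpha=s^{1/3}$, $G=\alpha$ and $R_0=1/2$. In both cases let

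$$M=\lceil\alpha^{-2}\rceil,\qquad n=t-M\ge t/2,\qquad\sigma=\alpha\sqrt t\ge t^{1/6}.$$

*The distributions.* For $\theta\in\{0,1\}^N$, let $y$ be uniform and let feature $j$ be $x_j=y\xi_j$. The signs $\xi_j$ are independent of $y$ and of each other, with means $\alpha\theta_j$. Let $\mathrm P_0$ be the law under $\theta=0$. Let $\mathrm P_1$ be the law when the $\theta_j$ are independent and each equals 1 with probability $\pi$.

To choose $\pi$ and $N$, put $\rho=\mathrm E_0(1+\alpha\xi)^{3/2}=1+\Theta(\alpha^2)$. Let $Q$ give a sign $\xi$ probability $(1+\alpha\xi)^{3/2}/(2\rho)$. Under $Q$, the variable $\ln(1+\alpha\xi)$ has mean $\mu=\alpha^2+O(\alpha^3)$ and variance $\Theta(\alpha^2)$. Set

$$\pi=e^{-t\mu},\qquad N=\big\lceil\sigma/(\rho^t\pi^{3/2})\big\rceil .$$

Since $\ln\rho-3\mu/2$ is the negative of a Kullback–Leibler divergence, $\rho^t\pi^{3/2}\le1$. Hence $N\rho^k\pi^{3/2}=\Theta(\sigma)$ for $k\in\{n,t\}$. Also $N\pi^2\le2\sigma\pi^{1/2}\le2\sigma e^{-c\sigma^2}\le C$.

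For a single feature, let $v^{(k)}=\pi\prod_{i\le k}(1+\alpha\xi_i)$, where the product runs over the first $k$ examples. For $k\in\{n,t\}$, the variable $\ln v^{(k)}$ has mean $O(1)$ and standard deviation $\Theta(\sigma)$ under $Q$. By Berry–Esseen, every unit interval has $Q$-probability at most $C/\sigma$. For small $\alpha$, the interval $[0,1]$ has $Q$-probability at least $c/\sigma$.

On these $k$ signs, the density of $\mathrm P_0$ with respect to $Q$ is $\rho^k\pi^{3/2}(v^{(k)})^{-3/2}$. It follows that, for every integer $\ell$,

$$N\,\mathrm P_0\big(\ell\le\ln v^{(t)}<\ell+1\big)\le Ce^{-3\ell/2},\qquad N\,\mathrm P_0\big(v^{(n)}\ge1\big)\ge c. \tag{15}$$

*The certifier can claim almost nothing.* The likelihood ratio of $\mathrm P_1$ to $\mathrm P_0$ on the sample is $\Lambda=\prod_j(1-\pi+v_j^{(t)})$. For $q\ge-1$,

$$(1+q)^{5/4}\le1+\tfrac54q+C\min(q^2,|q|^{5/4}).$$

Apply this with $q=v_j^{(t)}-\pi$, which has mean zero under $\mathrm P_0$. Independence and (15) give

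$$\ln\mathrm E_0\Lambda^{5/4}\le CN\pi^2+C\sum_{\ell\in\mathbb Z}\min(e^{2\ell},e^{5\ell/4})\,e^{-3\ell/2}\le C .$$

Under $\mathrm P_0$ every hypothesis has error at least $R_0$, so $\mathrm P_0(U<R_0)\le\delta$. By Hölder's inequality,

$$\mathrm P_1(U<R_0)\le C\delta^{1/5}\le Ct^{-3/5}. \tag{16}$$

*The learner makes progress.* Using the first $n$ examples, select the first feature with $v_j^{(n)}\ge1$. Let $f(x)=\alpha x_j/2$ for squared loss, and $f(x)=x_j$ for classification. If no feature qualifies, let $f$ be a constant hypothesis with error $R_0$.

Under $\mathrm P_1$ the variables $v_j^{(n)}$ are independent. Each is at least as likely to reach 1 as under $\mathrm P_0$, since the likelihood ratio $1-\pi+v_j^{(n)}$ exceeds 1 on that event. By (15), a feature is selected with probability at least $c$. Given the $n$ examples, the selected feature has $\theta_j=1$ with probability

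$$v_j^{(n)}/(1-\pi+v_j^{(n)})\ge1/2 .$$

Its improvement over $R_0$ is $\alpha^2\theta_j/4-\alpha^2/16$ for squared loss, and $\alpha\theta_j/2$ for classification. Thus $\Gamma_\theta=R_0-\mathrm E_\theta R(f)$ satisfies $\mathrm E_1\Gamma_\theta\ge cG$ and $|\Gamma_\theta|\le G$.

On $k$ examples, let the learner return $f$ with probability $\min(1,\max(0,k-n)/M)$, and the constant hypothesis otherwise. Its learning curve stays at $R_0$ until $n$, moves linearly to $R_0-\Gamma_\theta$ at $t$, and is constant afterward. Each step has size at most $G/M\le s$.

Finally, the price under $\theta$ is at least $\Gamma_\theta-\mathrm P_\theta(U<R_0)$. Since $G\ge t^{-1/2}$, (16) shows that this quantity has mean at least $cG$ over $\theta$. Choose a $\theta$ for which it is at least $cG$. Then $\Gamma_\theta>0$, so the learning curve is nonincreasing. □

For classification, then, the ordinary train–test split is optimal in the worst case, up to a logarithmic factor.

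The proposition also shows why AVG must combine hypotheses. On predictions in $\{0,1\}$, squared loss equals misclassification loss. Hence, even for squared loss, a certifier that only *selects* among the learner's outputs has worst-case price $\Omega(s^{1/3})$, whatever resampling scheme it uses.

## 5. Classification with unlabeled data

The construction in Section 4 hides information in $\mathrm P_X$. We now allow the certifier to know $\mathrm P_X$ exactly, and require validity only for distributions with that marginal.

For squared loss, a price of order $t^{-1/2}$ remains necessary when $\delta\le t^{-3}$. Take a one-point domain, Bernoulli labels of mean $1/4$, and a learner that always predicts $1/4$. If the mean were instead $1/4+t^{-1/2}$, every hypothesis would have error at least $3/16+ct^{-1/2}$. The two sample distributions have bounded chi-squared divergence. By Cauchy–Schwarz, the certifier reports less than $3/16+ct^{-1/2}$ with probability at most $C\sqrt\delta$, although the learner's error is $3/16$.

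Classification remains polynomially more expensive. The idea is to divide the domain into many small problems, each close to the sample size at which it becomes learnable. With constant probability, one of them is solved on evidence too weak to certify.

**Proposition 5.** *Let $t\ge C$ and $\delta\le t^{-C}$. There are a distribution $\mathrm P_X$ on a finite domain and a binary classification learner with the following property. For every $\delta$-certifier that knows $\mathrm P_X$, there is a conditional $\mathrm P_{Y|X}$ for which the learning curve has slope at most $1/t$ at $t$ and*

$$\mathrm E\,U-\bar R(t)\ge c\,t^{-2/5}.$$

**Proof:** Let $\beta$ be a large constant, to be fixed at the end. Within the proof, $c$ and $C$ do not depend on $\beta$, and $t$ is sufficiently large in terms of $\beta$. Assume $\delta\le t^{-\beta-1}$, and put

$$a=t^{-1/5},\qquad\sigma=t^{1/5},\qquad w=\beta\ln t,\qquad B=\lceil\sigma/w\rceil,\qquad G=a^2/2 .$$

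*The distributions.* An input is a pair $(b,r)$. The block $b$ takes each value $1,\dots,B$ with probability $a$, and is 0 otherwise. The vector $r$ is independent of $b$ and uniform on $\{\pm1\}^N$. For $\theta\in\{0,\dots,N\}^B$, the label $y=\pm1$ has mean $ar_{\theta_b}$ if $b\ge1$ and $\theta_b\ge1$, and mean zero otherwise.

The *advantage* $1/2-R(h)$ of a classifier is

$$G\sum_{b:\,\theta_b\ne0}c_{b,\theta_b},\qquad\text{where }c_{bj}=\mathrm E[h\,r_j\mid b]\text{ and }\sum_jc_{bj}^2\le1. \tag{17}$$

The last bound is Bessel's inequality.

When $\theta_b=j$, the variable $1_{(b_i=b)}\ln(1+ar_{ij}y_i)$ has mean $\mu=\Theta(a^3)$ and variance $\Theta(a^3)$. Note that $ta^3=\sigma^2$. Put $N=\lceil e^{t\mu}\rceil$ and

$$v_{bj}^{(n)}=\frac1N\prod_{i\le n:\ b_i=b}(1+ar_{ij}y_i).$$

We omit the superscript when $n=t$. Write $\mathrm P_*$ for the law of this variable when $\theta_b=j$, and $\mathrm P_0$ for its law when $\theta_b\ne j$. Since $Nv$ is a likelihood ratio,

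$$N\,\mathrm E_0f(v)=\mathrm E_*[f(v)/v] \tag{18}$$

for every nonnegative function $f$ and every sample size.

Berry–Esseen gives three facts for $t/2\le n\le t$:

(a) $\ln v^{(n)}$ lies in any given interval of length $\ell\ge1$ with $\mathrm P_*$-probability at most $C\ell/\sigma$;

(b) $\mathrm P_*(v^{(n)}\ge1)=\frac12+O\big((1+(t-n)a^3)/\sigma\big)$;

(c) $\mathrm P_*(1\le v\le e^w)\ge cw/\sigma$.

Summing over unit intervals, (a) and (18) also give

$$N\,\mathrm P_0(v^{(n)}\ge1)\le C/\sigma. \tag{19}$$

*The learner.* Let $M=\lceil a^{-3}\rceil$. On $k$ examples the learner uses the first $n=\min(k,t-M)$. In block $b$ it predicts $r_j$ for the first $j$ with $v_{bj}^{(n)}\ge1$. It predicts $+1$ if there is no such $j$, and also in block 0.

Suppose every $\theta_b$ is nonzero, and let $\Gamma(k)\ge0$ be the learner's expected advantage. By (17), (b) and (19), when $n\ge t/2$,

$$\Gamma(k)=\frac{GB}2+O\Big(\frac{G\,(1+(t-n)a^3)}w\Big).$$

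In particular,

$$\Gamma(t)\ge GB/2-CG/w. \tag{20}$$

The difference $\Gamma(t)-\Gamma(t-m)$ is zero for $m\le M$. For $M<m\le t/2$ it is at most $CGa^3m/w\le m/t$, because $Ga^3=1/(2t)$. For $m>t/2$ it is at most $1/2\le m/t$. Hence the learning curve has slope at most $1/t$ at $t$.

*The advantage available to any hypothesis.* Let $\mathrm P$ be the law when the $\theta_b$ are independent and uniform on $\{1,\dots,N\}$. Let $\mathrm P^b$ be the same law except that $\theta_b=0$. On the sample, the density of $\mathrm P$ with respect to $\mathrm P^b$ is $\Lambda_b=\sum_jv_{bj}$.

Under $\mathrm P$, the $\theta_b$ are independent given the sample, with posterior probabilities $\pi_{bj}=v_{bj}/\Lambda_b$. Under $\mathrm P^b$, the other blocks have these same posteriors. Define

$$\mathcal D=\{b:\max_jv_{bj}\ge1\},\qquad\Psi=G|\mathcal D|+2G\sum_{b\notin\mathcal D}\|\pi_b\|_2,$$

where $b$ ranges over $1,\dots,B$.

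By (b) and (19), $\mathrm E|\mathcal D|\le B(1/2+C/\sigma)$. For the second term of $\Psi$, change measure to $\mathrm P^b$, split the coordinates at $1/\sigma$, and use Jensen's inequality, (18) and (a):

$$\begin{aligned}\mathrm E\big[\|\pi_b\|_2\,1_{(b\notin\mathcal D)}\big]&=\mathrm E^b\big[\|v_b\|_2\,1_{(b\notin\mathcal D)}\big]\\&\le\mathrm P_*(1/\sigma\le v<1)+\big(\mathrm E_*[v\,1_{(v<1/\sigma)}]\big)^{1/2}\le\frac{C\ln\sigma}\sigma.\end{aligned}$$

Therefore

$$\mathrm E\,\Psi\le GB/2+CG/\beta. \tag{21}$$

Now condition on the sample and the certifier's output. By Cauchy–Schwarz, the posterior mean of $|c_{b,\theta_b}|$ is at most $\|\pi_b\|_2$. By (17) and Markov's inequality, the returned hypothesis has advantage at most $\Psi$ with posterior probability at least $1/2$. Under $\mathrm P^b$, if $b\in\mathcal D$, the same statement holds with $\Psi-G$ in place of $\Psi$.

Write $A=1/2-U$ for the certified advantage. Validity of the certifier now implies

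$$\mathrm P(A>\Psi)\le2\delta,\qquad\mathrm P^b(b\in\mathcal D,\ A>\Psi-G)\le2\delta .$$

Let $F$ be the event that some $b\in\mathcal D$ has $\Lambda_b\le2e^w$. Changing measure back to $\mathrm P$ and taking a union bound over $b$ gives

$$\mathrm P(A>\Psi-G1_F)\le(2+4Be^w)\delta=o(G).$$

Since $A\le1/2$ and $\Psi-G1_F\ge0$,

$$\mathrm EA\le\mathrm E\,\Psi-G\,\mathrm P(F)+o(G). \tag{22}$$

*Weak evidence occurs with constant probability.* Let $S$ count the blocks with $1\le v_{b,\theta_b}\le e^w$. By (a) and (c), $c\le\mathrm ES\le C$.

To bound the second moment, condition on $\theta$ and on the positions and values of the examples in one block. Except with probability $e^{-ct}$, at least $t/2$ examples remain. They are independent, and each falls in a given second block with probability $a/(1-a)$. Fact (a) therefore holds conditionally for the second block. Two given blocks are thus both counted with probability at most $C(w/\sigma)^2+e^{-ct}$, and so $\mathrm ES^2\le C$. It follows that $\mathrm P(S\ge1)\ge(\mathrm ES)^2/\mathrm ES^2\ge c$.

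In each block, $\sum_{j\ne\theta_b}v_{bj}$ has mean at most 1. With probability at least $1-Be^{-w}$, none of these sums exceeds $e^w$. Hence $\mathrm P(F)\ge c$.

Combining (20), (21) and (22), the price averaged over $\theta$ is at least $G(c-C/\beta-o(1))$. For sufficiently large $\beta$ this is at least $ct^{-2/5}$, and some $\theta$ has at least the average price. □

## 6. Conclusion

For bounded squared and log loss, the train–test split pays polynomially more than necessary for an error certificate. Geometric averaging reduces the price from $s^{1/3}$ to $\tilde O(s^{1/2})$ for every learner whose curve has slope at most $s\ge1/t$. It works because the distances that make a learner hard to validate also make its hypotheses worth averaging. Misclassification loss lacks this compensation, and the lower bounds show that no other method can fully replace it. This gives one rigorous counterpart to the contrast between regression and classification that Schuurmans and Southey (2002) observed experimentally.

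Several ingredients come from earlier work. The telescoped estimate is an instance of the multilevel principle of Giles (2008). Related decompositions appear in the stability analysis of Bousquet, Klochkov, and Zhivotovskiy (2020), and in the PAC-Bayes bounds of Mhammedi, Grünwald, and Guedj (2019) and Wu et al. (2024). The last two are closest in spirit, since they also measure a hypothesis against predictors trained on earlier data. Their tightness depends on the observed loss differences and on divergence terms, neither of which appears in (10). The exponential inequalities in Proposition 1 are standard (Fan, Grama, & Liu, 2015).

Curvature is known to give a $1/m$ remainder for *aggregating* hypotheses on $m$ held-out examples (Juditsky, Rigollet, & Tsybakov, 2008). That guarantee compares errors without reporting their values. Soloff, Barber, and Willett (2024) show that bagging stabilizes any bounded learner, to a degree set by the fraction of data omitted. Luo and Barber (2024) and Nachum, Urbanke, and Weinberger (2026) prove limits on evaluating an unmodified learner, by black-box tests and by cross-validation respectively. Our lower bounds draw on sparse mixture detection (Ingster, 1997; Donoho & Jin, 2004) and on the analysis of threshold decoding (Polyanskiy, Poor, & Verdú, 2010).

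Some questions remain open. We have not optimized the constants or logarithmic factors, and we make no claim about the sample sizes at which AVG overtakes a split in practice. For classification with known $\mathrm P_X$ and slope $1/t$, the price lies between $t^{-2/5}$ and $t^{-1/3}$ up to logarithms. Closing this gap would determine whether unlabeled data improve the rate at which classifiers can be certified.
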